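\documentclass[12pt,onecolumn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\LARGE\bf What Merge Priorities Can Guarantee for Independent Traffic Flows Sharing a Common Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When traffic flows with different destinations share a link of finite storage, a queue for one exit can block all of them. Jin and Wen concluded that a suitable static merge priority nevertheless stabilizes two on-off flows whenever the mean inflows are below the capacities. We determine how much of this conclusion holds in the fluid model with proportional discharge, a merge that does not idle, and independent on-off Markov inflows. (i) For two flows, the fraction of the nominal capacity region that can be guaranteed on every network is exactly $3/4$. A static priority attains it, and no feedback policy does better. (ii) For $n\ge250$ flows, there are networks on which no single static rule stabilizes all demands within a fraction $(2\ln n)/n$ of that region. (iii) A feedback priority that uses no inflow statistics guarantees the fraction $1/25$ for every $n$.
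\end{abstract}

\section{Introduction}

A road section or an airspace sector often carries several traffic flows that enter through different links and leave through different exits. Its storage is finite, and its contents cannot be sorted by destination. Traffic waiting for a narrow exit therefore delays the rest, and the delay can spill back to the entrances.

Jin and Wen \cite{jw} studied this situation for two flows with independent on-off Markov inflows. The operator chooses the priorities at the merge, and the common link discharges each class in proportion to its content. Their Theorem~2 asserts that some static priority is stabilizing whenever the mean inflows are below the link capacities. They also ask about larger networks, and about feedback priorities that need no demand forecast.

In this paper, we show that the assertion fails and find the best possible replacement. The difficulty is that priorities act only when the flows compete. A platoon that finds the common link empty enters it whatever the priorities are, and then blocks the other flow while it drains through its exit. A platoon that arrives during such a blockage can be held upstream and admitted harmlessly. If the platoons use a fraction $u$ of their exit's capacity, about a fraction $1-u$ of them find the link empty. This suggests a throughput loss of $u(1-u)$, which we prove to be the exact worst case.

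Our main contributions are three theorems. All concern independent inflows and a merge that admits traffic whenever it can.
\begin{itemize}
\item Theorem~\ref{thm_1} treats two on-off flows. A static priority always attains $3/4$ of the nominal capacity region, and no policy can guarantee more. For networks whose common link can carry both routes at capacity, we also find, up to the boundary, all pairs of utilizations that ensure stabilizability.
\item Theorem~\ref{thm_2} shows that a static rule has no comparable guarantee for many on-off flows. The fraction that one rule can guarantee is $O((\ln n)/n)$, which is within a logarithmic factor of what every policy achieves. Moreover, at arbitrarily light load there are networks on which every static rule is unstable after an arbitrarily small, prescribed relative increase in one demand.
\item Theorem~\ref{thm_3} shows that feedback restores a constant. One policy, which knows only the capacities, the storage and the current queues, attains $1/25$ of the nominal region for any number of independent Markov-modulated flows.
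\end{itemize}

Blocking by exit queues is well documented \cite{newell,munoz}, and our junction rules are those of Daganzo \cite{daganzo}. Besides \cite{jw}, the closest work is that of Jin and Amin \cite{ja}, who bound the throughput of a single flow under spillback from a randomly varying capacity. Sipione and Como \cite{sc} prove local stability of free flow in multi-commodity networks with constant inflows. Neither gives a worst-case fraction of capacity. Such fractions are known for input-queued switches, where $3/4$ also appears for two ports \cite{karol}, but there the loss comes from the random destinations of discrete packets. Without spillback, static weights protect each flow however many others are present \cite{pg}, in contrast to Theorem~\ref{thm_2}. Our feedback policy borrows max-weight selection \cite{te} and queue-dependent frames \cite{celik}, and its analysis ends with the slotted ALOHA estimate \cite{roberts}. Its new ingredient is to keep the common link full on purpose.

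Section~\ref{sec_two} defines the model and treats two flows. Sections~\ref{sec_static} and~\ref{sec_feedback} treat many flows under static and feedback priorities. Section~\ref{sec_example} evaluates the bounds on examples, and Section~\ref{sec_conclusion} lists what remains open.

\section{Analysis of two flows}
\label{sec_two}

In this section, we define the model for any number of flows and solve the worst-case problem for two.

\subsection{Model and main result}

Class $k\in\{1,\dots,n\}$ arrives at rate $A_k(t)$ to an upstream link with capacity $F_k$ and queue $Q_k\ge0$. It crosses the \emph{common link} and leaves through its own exit, whose receiving flow is $R_k$. The inflows are independent. Except in Section~\ref{sec_feedback}, each is an \emph{on-off} process, which jumps from $0$ to $a_k^+$ at rate $\lambda_k$ and back at rate $\mu_k$. Its mean is $\bar a_k=a_k^+\lambda_k/(\lambda_k+\mu_k)$.

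The common link has storage $\Theta$, capacity $F_0$, and maximal receiving flow $R_0\ge F_0$. It holds an amount $X_k\ge0$ of class $k$. Writing $|\cdot|$ for the sum of the entries, we have $|X|\le\Theta$, and we call the link \emph{full} if $|X|=\Theta$. Let
\[
M(X)=\max\{|X|/F_0,\ X_1/R_1,\dots,X_n/R_n\},
\]
and write $M$ or $M(t)$ for $M(X(t))$. Under \emph{proportional discharge}, the outflow $g$ is the largest multiple of $X$ that respects the capacities. Paths are Lipschitz and satisfy, for almost every $t$,
\begin{equation}
\dot Q=A-f,\qquad \dot X=f-g,\qquad g=X/M\ \text{ if }X\ne0.
\label{eq_dyn}
\end{equation}
If $X=0$ we require $g\ge0$ and $M(g)\le1$; then $g=f$ at almost all such times. Since $M$ is a maximum of linear forms, and any form that attains the maximum equals $1$ at $g$,
\begin{equation}
-1\le\dot M\le M(f)-1\qquad\text{when }X\ne0.
\label{eq_M}
\end{equation}

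The \emph{sending flow} $s_k$ is $F_k$ if $Q_k>0$ and $\min\{A_k,F_k\}$ otherwise. The \emph{receiving flow} $r$ is $\Theta/M$ if the link is full and $R_0$ otherwise. A \emph{policy} is any nonanticipating choice of $f$ with
\begin{equation}
0\le f\le s,\qquad |f|=\min\{|s|,r\}.
\label{eq_merge}
\end{equation}
Thus the operator decides who enters, but cannot meter the total. The merge follows a \emph{priority vector} $\phi\ge0$, $|\phi|=1$, if in addition
\begin{equation}
f_k\ge\min\{s_k,\phi_kr\}\qquad\text{for all }k.
\label{eq_phi}
\end{equation}
For $n=2$ this determines $f$; for example, $f_2=\min\{s_2,\max\{\phi_2r,\,r-s_1\}\}$.

For $n=2$ this is the network of \cite[Sec.~3]{jw}, whose links 3, 4 and 5 are our common link and exits, with two points made consistent. First, a full link has receiving flow $F_0$ in \cite{jw}. We use its actual discharge, since the storage bound assumed there would otherwise be violated. Second, the merge formulas printed there can admit more than $r$. We use their standard form \cite{daganzo}, which agrees with them whenever $|s|\le r$.

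Our results hold for all trajectories, so uniqueness is not needed. For existence, fix $A$ and $\phi$, and relax the upper bounds in \eqref{eq_merge} to $f_k\le F_k$ and $|f|\le R_0$. Since $s$ and $r$ are lower semicontinuous in the state, the allowed velocities form a bounded, convex-valued map with closed graph. It meets the tangent cone of the state space at every point. By the viability theorem \cite[Ch.~4]{ac}, such a map has a solution from every state that remains in the state space, and the solution can be selected measurably. It satisfies \eqref{eq_merge}, because $\dot Q_k=0$ almost everywhere on $\{Q_k=0\}$ and $|f|=|g|$ almost everywhere on $\{|X|=\Theta\}$. We concatenate these solutions at the jumps of $A$ and $\phi$.

As in \cite{jw}, the network is \emph{stable} if $\limsup_{t\to\infty}t^{-1}\int_0^t\E|Q(v)|\,dv$ is bounded by a finite constant that does not depend on the initial condition. Define the route capacities, the \emph{utilizations} and the \emph{nominal region} by
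\[
C_k=\min\{F_k,R_k\},\qquad u_k=\bar a_k/C_k,\qquad
\mathcal C=\{c\ge0:\ c_k\le C_k\ \forall k,\ |c|\le F_0\}.
\]
A vector $c\in\mathcal C$ is \emph{maximal} if $|c|=F_0$ or $c=(C_1,\dots,C_n)$. Every vector of $\mathcal C$ lies below a maximal one.

\begin{Theorem}
\label{thm_1}
Consider two independent on-off flows with $u_1,u_2\in(0,1)$.

(i) If $c\in\mathcal C$ is maximal and
\begin{equation}
\bar a_1<c_1\big(1-u_2(1-u_2)\big),\qquad \bar a_2<c_2\big(1-u_1(1-u_1)\big),
\label{eq_region}
\end{equation}
then the priority vector $\phi=c/|c|$ is stabilizing. In particular, this one vector is stabilizing whenever $\bar a_k<\frac34c_k$ for $k=1,2$.

(ii) If $u_1>1-u_2(1-u_2)$, then there is a network with these utilizations that is unstable under every policy. It satisfies $F_0\ge C_1+C_2$, as well as the standing assumption $\max\{R_1,R_2\}<F_0<R_1+R_2$ of \cite{jw}.
\end{Theorem}

Part (ii) contradicts \cite[Theorem~2]{jw}. The proof given there lets a backlogged class enter at rate $\min\{F_k,\phi_kF_0\}$, which can fail when the link is full and an exit is saturated. Taking $u_2=1/2$ shows that $3/4$ cannot be increased.

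Among networks with $F_0\ge C_1+C_2$, the two parts match up to the boundary. The utilizations that ensure stabilizability are those with $u_1<1-u_2(1-u_2)$ and $u_2<1-u_1(1-u_1)$. This set is not monotone: it contains $(0.9,0.9)$ but not $(0.9,0.5)$.

\subsection{Proof of Theorem~\ref{thm_1}}

We first construct the unstable network. Fix $\rho\in(0,1)$ and a small $\delta>0$, and set
\begin{equation}
\begin{gathered}
F_1=F_2=1,\quad R_1=2,\quad R_2=\delta^2,\quad F_0=R_0=2+\delta^2/2,\quad\Theta=\delta,\\
a_2^+=2,\quad \mu_2=2/\delta^2,\quad \lambda_2=\rho/(1-\rho\delta^2/2).
\end{gathered}
\label{eq_example}
\end{equation}
Then $u_2=\rho$. Each on-period of class 2 brings a platoon of volume $\delta^2b$, where $b$ is exponential with mean $1$.

\begin{Proposition}
\label{prp_necessary}
Start the network \eqref{eq_example} empty. For every inflow of class 1 and every policy,
\begin{equation}
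\limsup_{t\to\infty}\frac1t\,\E\int_0^tf_1\le1-\lambda_2(1-\rho-\rho\delta^2-\lambda_2\delta)\,
\E\big[(b-e_\delta(b))\,\mathbb I_{b<1/(2\delta)}\big],
\label{eq_upper}
\end{equation}
where $e_\delta(b)=\delta+2\sqrt\delta+(2\delta^2+\sqrt\delta)b$. The right side tends to $1-\rho(1-\rho)$ as $\delta\to0$.
\end{Proposition}

\emph{Proof:}
Note that $s_2=0$ if class 2 is off and has no queue, and $s_2=1$ otherwise. We bound the expected long-run fractions of three kinds of time.
\begin{itemize}
\item If $M>\delta/2$, then $M=X_2/R_2$ and $g_2=R_2$. This takes a fraction at most $\rho$.
\item If $M\le\delta/2$ and $s_2=1$, then $r\ge2\ge|s|$ and $f_2=1$. This takes a fraction at most $\bar a_2=\rho\delta^2$.
\item While $s_2=0$ and $M>0$, \eqref{eq_M} gives $\dot M\le-1/2$. Hence each period with $s_2=0$ spends time at most $\delta$ in $0<M\le\delta/2$. This takes a fraction at most $\lambda_2\delta$.
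\end{itemize}
At all other times the link is empty and class 2 is off. Off-periods are exponential, so platoons find the link empty at a long-run rate of at least $\lambda_2(1-\rho-\rho\delta^2-\lambda_2\delta)$.

Consider such a platoon, starting at time $t$. Its size $b$ is independent of the past; suppose $b<1/(2\delta)$. On $[t,t+\delta^2b)$ we have $s_2=1$ and $|X|\le2\delta^2b<\Theta$, so $f_2=1$ under every policy. Hence $X_2>0$ on $(t,t+b)$, and
\[
M(t+v)\ge X_2(t+v)/R_2\ge b-v\qquad(\delta^2b\le v\le b).
\]
We have $g_1\le2$ always, and $g_1\le\delta/M\le\sqrt\delta$ for $\delta^2b\le v\le b-\sqrt\delta$. Adding the storage $\delta$ gives $\int_t^{t+b}f_1\le e_\delta(b)$. The intervals $(t,t+b)$ of different such platoons are disjoint, because the link is nonempty on them. Since $f_1\le1$ elsewhere, \eqref{eq_upper} follows.
\QED

Next, we show that no network makes a backlogged class lose more.

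\begin{Proposition}
\label{prp_sufficient}
Let $n=2$ and $u_2<1$. Let $c\in\mathcal C$ be maximal with positive entries, and let $\phi=c/|c|$. If $Q_1(0)>F_1T$, then, uniformly in the initial condition,
\[
\E\int_0^Tf_1\ge c_1\big(1-u_2(1-u_2)\big)T-O(1+\sqrt T).
\]
\end{Proposition}

\emph{Proof:}
We have $s_1=F_1$ on $[0,T]$. Put $\tau=\Theta/|c|$ and $x=X_2/R_2$.

\emph{Step 1: the loss is bounded by the growth of $x$ while the link is not full.}
If $X_1\ge c_1\tau$, then $X\le(X_1/c_1)c$. Since $M(c)\le1$, we get
\begin{equation}
X_1\ge c_1\tau\ \Longrightarrow\ g_1\ge c_1.
\label{eq_g1}
\end{equation}
If $X_1\le c_1\tau$, then $M\le\max\{\tau,x\}$. In particular, $x>\tau$ forces $X_1<c_1\tau$, $M=x$ and $g_2=R_2$. Split $\{t\in(0,T):x>\tau\}$ into the set $\mathcal B$ where the link is full and the open set $\mathcal N$ where it is not.

On $\mathcal B$ we have $r=|c|\tau/x$, so $f_1\ge c_1\tau/x$ and $f_2\le c_2\tau/x$. Hence $\dot x\le\tau/x-1$ and $f_1\ge c_1(1+\dot x)$. Off $\mathcal B$, if $X_1\le c_1\tau$, then $r\ge|c|$ and $f_1\ge c_1$. Together with \eqref{eq_g1}, this gives
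\[
f_1-\tfrac{d}{dt}(X_1-c_1\tau)_+\ge c_1(1+\dot x\,\mathbb I_{\mathcal B}).
\]
The integral of $\dot x$ over $\mathcal B\cup\mathcal N$ is an increment of the bounded function $(x-\tau)_+$. It therefore suffices to show that
\begin{equation}
\E\int_{\mathcal N}\dot x\le u_2(1-u_2)T+O(1+\sqrt T).
\label{eq_goal}
\end{equation}

When the link is not full, $f_2=\min\{s_2,P\}$ with $P=\max\{\phi_2R_0,R_0-F_1\}$. If $\min\{F_2,P\}\le R_2$, then $\dot x\le0$ on $\mathcal N$ and we are done. Assume that $\min\{F_2,P\}>R_2$, so that $C_2=R_2$. Say that class 2 is \emph{pressing} if $s_2>R_2$. On $\mathcal N$, $x$ increases while class 2 is pressing, and does not increase otherwise.

\emph{Step 2: a pressing class keeps a blocked link full.}
Since $c$ is maximal, one of two cases holds.
\begin{itemize}
\item[(A)] $|c|=F_0$ or $c=(R_1,R_2)$. Then $|g|\le|c|$ at all times.
\item[(B)] $c=(F_1,R_2)$, $F_1<R_1$ and $|c|<F_0$. By \eqref{eq_g1}, $X_1$ does not increase while $X_1\ge c_1\tau$. It decreases at rate at least $R_1-F_1$ while $X_1\ge R_1\tau$. After discarding a bounded initial time, we may thus assume $X_1<R_1\tau$. Then $M\ge\tau$ implies $x\ge\tau$.
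\end{itemize}
We claim:
\begin{itemize}
\item[($*$)] If the link is full at $t_1$, $M(t_1)\ge\tau$, and class 2 is pressing on $(t_1,t_2)$, then the link is full on $[t_1,t_2]$.
\end{itemize}
Indeed, on $(t_1,t_2)$ we have $|f|\ge|c|$ whenever the link is not full, so it is enough that $|g|\le|c|$. This holds in case (A). In case (B) we have $x(t_1)\ge\tau$. Moreover, $\dot x\ge0$ whenever $x<\tau$, because $\phi_2r\ge R_2$ if the link is not full and $\phi_2r=R_2\tau/M\ge g_2$ if it is. So $x\ge\tau$ throughout, and $|g|\le\Theta/\tau=|c|$. This proves ($*$).

A component of $\mathcal N$ that ends during a pressing period ends in $\mathcal B$. By ($*$), the link then stays full for the rest of that period. Hence a pressing period in progress at time $0$ contributes $O(1)$ to \eqref{eq_goal}. Restarting at its end, we may assume that class 2 is not pressing at time $0$. In particular, $Q_2(0)=0$.

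\emph{Step 3: the case $a_2^+\le R_2$.}
Here pressing means $Q_2>0$. Let a pressing period start at $t_1$. The link is full at $t_1$, since otherwise $f_2>R_2\ge A_2$ just after $t_1$ and no queue could form. Also $M(t_1)\ge\tau$. This is automatic in case (A). In case (B), $M(t_1)<\tau$ would give $r\ge|c|$ and $f_2\ge R_2$ just after $t_1$. By ($*$), class 2 is never pressing on $\mathcal N$, and \eqref{eq_goal} follows.

\emph{Step 4: the case $a_2^+>R_2$.}
Put $\rho=u_2$ and
\[
H=\frac1{R_2}\Big(Q_2+\frac{A_2}{\lambda_2+\mu_2}\Big),\qquad
\Xi(t)=\frac1{R_2}\Big(\int_0^t(A_2-\bar a_2)+\frac{A_2(t)}{\lambda_2+\mu_2}\Big),
\]
with $A_2$ right-continuous. Pressing now means $H>0$. The process $\Xi$ is a martingale of finite variation, and $\E\sup_{[0,T]}|\Xi|=O(1+\sqrt T)$ by Doob's inequality. From \eqref{eq_dyn},
\begin{equation}
d(x+H)=d\Xi+(\rho-g_2/R_2)\,dt.
\label{eq_mart}
\end{equation}
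On a component $(\alpha,\omega)$ of $\mathcal N$ we have $g_2=R_2$, and so
\begin{equation}
x(\omega)-x(\alpha)\le H(\alpha)+\int_{(\alpha,\omega)}d\Xi.
\label{eq_harm}
\end{equation}
Call the left endpoint $\alpha$ \emph{charged} if $H(\alpha)>0$. In that case, let $\beta$ be the first later time at which $H=0$ and $x\le\tau$.

Almost surely, $(\alpha,\beta]$ contains no other charged endpoint $\alpha'$. To see this, let $\nu$ be the start of the pressing period containing $\alpha'$. If $x>\tau$ somewhere on $[\nu,\alpha']$, then that interval meets $\mathcal B$, and by ($*$) the link is full just after $\alpha'$. This is impossible. Hence $x\le\tau$ on $[\nu,\alpha']$, and so $\nu>\alpha$. Just before $\nu$ we have $H=0$. Also $x(\nu)<\tau$ almost surely, since an exponential off-period does not end at the exact instant at which $x$ falls to $\tau$. Thus $\beta<\nu\le\alpha'$, as claimed.

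If $\beta\le T$, integrate \eqref{eq_mart} over $(\alpha,\beta]$. Using $x(\beta)+H(\beta)\le\tau\le x(\alpha)$ and $\rho\ge\rho g_2/R_2$, we obtain
\begin{equation}
H(\alpha)\le(1-\rho)\int_\alpha^\beta\frac{g_2}{R_2}-\int_{(\alpha,\beta]}d\Xi.
\label{eq_pay}
\end{equation}
Let $\mathcal G$ be the union of the disjoint intervals $(\alpha,\beta]$. There are finitely many, since each needs a new on-period. At most one is unfinished at $T$. For its endpoint $\alpha$, we bound the left side of \eqref{eq_harm} by $\Theta/R_2$. Summing \eqref{eq_harm} and \eqref{eq_pay} over all the other components gives
\[
\int_{\mathcal N}\dot x\le(1-\rho)\int_0^T\frac{g_2}{R_2}+\int_0^T(\mathbb I_{\mathcal N}-\mathbb I_{\mathcal G})\,d\Xi+\frac{\Theta}{R_2}+4\sup_{[0,T]}|\Xi|.
\]
Both indicators are predictable: the first is a function of the continuous process $X$, and the second is adapted and left-continuous. So the integral against $\Xi$ has mean zero. Finally, $\E\int_0^Tg_2/R_2\le\rho T+O(1)$ because $Q_2(0)=0$. This proves \eqref{eq_goal}.
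\QED

To pass from throughput to stability, divide time into consecutive \emph{frames}. A frame that starts with $Q=q$ has length $T=1+\sqrt{|q|}$. Class $k$ is \emph{long} in this frame if $q_k>2F_kT$; then $Q_k>F_kT$ throughout the frame. Classes that are not long have $q_k=o(|q|)$ as $|q|\to\infty$.

\begin{Lemma}
\label{lmm_drift}
The network is stable if there is $\delta>0$ such that, in every frame with $|q|$ large enough and conditionally on the past,
\[
\sum_kq_k\,\E\int_{\rm frame}f_k\ge T\Big(\sum_kq_k\bar a_k+\delta|q|\Big).
\]
\end{Lemma}

\emph{Proof:}
Let $V=\sum_kQ_k^2$. All rates are bounded, and $\E\int_{\rm frame}A_k=\bar a_kT+O(1)$. For large $|q|$, the expected increment of $V$ over the frame is therefore at most $-2\delta T|q|+O(|q|)$, while $\int_{\rm frame}|Q|\le T|q|+O(|q|)$. Hence, for some constant $d$, the expected increment in every frame is at most $d-\delta\,\E\int_{\rm frame}|Q|$. At most $t+1$ frames start in $[0,t]$. Summing over them gives $\delta\int_0^t\E|Q|\le V(0)+d(t+1)$.
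\QED

\emph{Proof of Theorem~\ref{thm_1}:}
For (i), apply Proposition~\ref{prp_sufficient} and its mirror image to the long classes. By \eqref{eq_region}, each has expected throughput at least $(\bar a_k+2\delta)T$ for some fixed $\delta>0$, once $|q|$ is large. So Lemma~\ref{lmm_drift} applies. The last claim of (i) follows from $u(1-u)\le1/4$.

For (ii), take \eqref{eq_example} with $\rho=u_2$ and $\bar a_1=u_1$. For small $\delta$, Proposition~\ref{prp_necessary} shows that $\E Q_1(t)$ grows linearly under every policy.
\QED

\section{Analysis of many flows under static priorities}
\label{sec_static}

In this section, we show that the guarantee of a static rule vanishes as the number of flows grows.

\subsection{Model and main result}

For $n\ge3$, a rule must also say how unused shares are redistributed. The usual choice is $f_k=\min\{s_k,\phi_k\ell\}$, with fixed positive weights $\phi_k$ and with $\ell$ determined by \eqref{eq_merge}. We allow more. Call a policy \emph{static} if there is a fixed ranking of the classes such that
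\begin{equation}
j\text{ ranks above }i\ \text{ and }\ f_j<s_j\quad\Longrightarrow\quad f_j\ge f_i.
\label{eq_rank}
\end{equation}
This covers all fixed weights and all strict priority orders.

\begin{Theorem}
\label{thm_2}
Let $m,N$ be positive integers, and let $\alpha,\rho,u\in(0,1)$ satisfy
\[
(m-1)\alpha>4,\qquad u>\alpha+(1-\rho)^N.
\]
There is a network with $n=m+N$ independent on-off flows and $F_0\ge\sum_kC_k$, in which $m$ flows have utilization $\alpha$ and $N$ flows have utilization $\rho$, with the following property. For every static policy, scaling up the inflow of one of the first $m$ classes to utilization $u$ gives an unstable network.
\end{Theorem}

Two choices of parameters are of interest. First, for $n\ge250$ take $N=\lfloor n/2\rfloor$, $\alpha=9/n$ and $\rho=u=(2\ln n)/n$. Then $(1-\rho)^N\le2/n$ and $u>11/n$, so the theorem applies. Hence no static policy stabilizes all independent on-off inflows with $\bar a\in\frac{2\ln n}{n}\mathcal C$.

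Second, take any small $\alpha=\rho$ and any $u>\alpha$, and let $m$ and $N$ be large. Then an arbitrarily small relative error in one demand defeats every static policy, at arbitrarily light load.

The first bound is tight up to the logarithm, because every policy is stable if $\bar a\in\gamma\mathcal C$ with $\gamma<1/n$. To see this, put $d_k=\min\{C_k,F_0\}$. Whenever the network is nonempty, some capacity is saturated, and $\sum_kg_k/d_k\ge1$ almost everywhere. So $\sum_k(Q_k+X_k)/d_k$ is dominated by a unit-rate fluid queue with mean input $\sum_k\bar a_k/d_k<1$.

\subsection{Proof of Theorem~\ref{thm_2}}

Call classes $1,\dots,m$ \emph{major} and the others \emph{minor}. The idea is that any lull in the major flows lets a backlogged minor class into the common link, which lowers its discharge. By \eqref{eq_M}, the discharge recovers only slowly. The major classes are therefore left with no spare capacity.

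Let $F_0=R_0=m+1$. A major class has $F_k=1$, $R_k=m+1$, $a_k^+=1$, $\lambda_k=\alpha$ and $\mu_k=1-\alpha$. A minor class has $F_k=m+1$, $R_k=\varepsilon\le1/N$, $a_k^+=(1+\zeta)\varepsilon$ and $\mu_k=\mu$, and is on with probability $\rho/(1+\zeta)$. The parameters $\Theta,\varepsilon,\zeta,\mu$ will be chosen last.

Given a static policy, label its lowest-ranked major class as class 1, and scale its inflow to mean $u$. Start the network empty, with stationary inflows. The upper and lower \emph{densities} of a random set $\mathcal E$ of times are the upper and lower limits of $t^{-1}\int_0^t\Prob(v\in\mathcal E)\,dv$. Fix $\alpha'>\alpha$ and $\eta>0$ with $u-\alpha'=(1-\rho)^N+4\eta$.

\begin{Lemma}
\label{lmm_short}
There is a constant $B$, depending only on $m,\alpha,\alpha',\eta$, such that if the network is stable, then $\mathcal S=\{t:\sum_{j=2}^mQ_j(t)\le B\}$ has lower density at least $(1-\rho)^N+3\eta$.
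\end{Lemma}

\emph{Proof:}
For $2\le j\le m$, \eqref{eq_rank} and $f_1\le1$ give $f_j\ge f_1$ whenever $Q_j>0$. Hence $Q_j\le Y+Z_j$, where
\[
Y(t)=\sup_{0\le v\le t}\int_v^t(\alpha'-f_1),\qquad Z_j(t)=\sup_{0\le v\le t}\int_v^t(A_j-\alpha').
\]
Since $0\le Y(t)=\int_0^t(\alpha'-f_1)\mathbb I_{Y>0}$ and $f_1\le1$, we have $\int_0^t\mathbb I_{Y=0}\ge\int_0^tf_1-\alpha't$. Stability and Lipschitz continuity give $\E Q_1(t)=o(t)$. So $\{Y=0\}$ has lower density at least $u-\alpha'$. Each $Z_j$ is a fluid queue with negative drift, so we can choose $B$ with $\Prob(\sum_{j=2}^mZ_j(t)>B)\le\eta$ for all $t$.
\QED

Put $W=B+m+1$. Call a time $t$ \emph{covered} if some minor class has $Q_k(t)>(m+1)W$. That class stays backlogged on $[t,t+W]$, so $|f|=r$ on this interval.

\begin{Lemma}
\label{lmm_covered}
If $\Theta$ is large enough and $\varepsilon$ is small enough, then for all $\zeta$ and $\mu$ and every policy, the covered times in $\mathcal S$ have upper density less than $2\eta$.
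\end{Lemma}

\emph{Proof:}
We split these times into three sets. The mean total flow of the minor classes is at most $N\varepsilon$.

\emph{(a) The link is not full.} Then $|f|=m+1$, so the minor classes send at total rate at least $1$. The upper density is at most $N\varepsilon$.

\emph{(b) The link is full and $M(t)\ge\Theta/3$.} By \eqref{eq_M}, we have $M\ge\Theta/4$, and hence $|g|\le4$, on $[t,t+\Theta/12]$. As the link is full at $t$, it admits at most $4v$ during $[t,t+v]$, for $v\le\Theta/12$. So $t'=t+v$ can lie in $\mathcal S$ only if
\begin{equation}
\int_{t'-v}^{t'}\sum_{j=2}^mA_j\le4v+B.
\label{eq_lean}
\end{equation}
Since $(m-1)\alpha>4$, stationarity and the strong law give a constant $W_0$ such that, for each $t'$, the probability that \eqref{eq_lean} holds for some $v\ge W_0$ is at most $\eta$. This constant does not depend on $\Theta,\varepsilon,\zeta,\mu$. Cut time into blocks of length $\Theta/12$. In each block, a time $t'$ of type (b) either lies within $W_0$ of the infimum of such times, or satisfies \eqref{eq_lean} for some $v\ge W_0$. The upper density is thus at most $12W_0/\Theta+\eta$.

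\emph{(c) The link is full and $M(t)<\Theta/3$.} Given the past, classes $2,\dots,m$ are all off throughout $[t+1,t+W]$ with probability at least some $p=p(m,\alpha,W)>0$. On this event, the major classes send at most $W+B+m=2W-1$ during $[t,t+W]$. One of two things then happens in this window. Either $M$ reaches $\Theta/2$, and so rises by at least $\Theta/6$. Or $|f|=r\ge2$ throughout, and the minor classes send at least $1$.

Since $M$ is bounded and $\dot M\ge-1$, its total upward variation on $[0,t]$ is at most $t+O(1)$. By Fubini's theorem, the starting times of windows of the two kinds have upper densities at most $6W/\Theta$ and $WN\varepsilon$. Hence type (c) has upper density at most $(W/p)(6/\Theta+N\varepsilon)$.

The sum of the three bounds tends to $\eta$ as $\Theta\to\infty$ and $\varepsilon\to0$.
\QED

\emph{Proof of Theorem~\ref{thm_2}:}
Choose $\Theta$ and $\varepsilon$ by Lemma~\ref{lmm_covered}. While a minor class is on, $Q_k+X_k$ grows at rate at least $\zeta\varepsilon$. So $t$ is covered if some minor class has been on for the preceding $t_1=(\Theta+(m+1)W+1)/(\zeta\varepsilon)$ time units. By independence, the uncovered times have upper density at most
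\[
\Big(1-\frac{\rho}{1+\zeta}\,e^{-\mu t_1}\Big)^N.
\]
Choose $\zeta$, and then $\mu$, so small that this is at most $(1-\rho)^N+\eta$. None of these choices depends on the policy. Now $\mathcal S$ has upper density less than $(1-\rho)^N+3\eta$. By Lemma~\ref{lmm_short}, the network is unstable.
\QED

\section{Analysis of many flows under feedback priorities}
\label{sec_feedback}

In this section, we show that a priority vector that responds to the queues has a guarantee independent of $n$.

\subsection{Model and main result}

We now allow each $A_k$ to be a nonnegative function of an irreducible finite-state Markov chain, with the $n$ chains independent. Lemma~\ref{lmm_drift} and its proof remain valid.

The policy uses the frames of Section~\ref{sec_two}. At the start of a frame, it picks a vertex $c$ of $\mathcal C$ that maximizes $\sum_kq_kc_k$ among the vectors supported on the long classes. If no class is long, it uses equal priorities for that frame. Otherwise, choose units of volume and time such that $\Theta=1$ and $|c|=1$. In these units, put
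\[
x_k=\frac{X_k}{R_k},\qquad w_k=\frac{Q_k+X_k}{R_k},\qquad
\mathcal D=\{k:\ R_k\le1/15,\ F_k\ge8R_k\}.
\]
The classes in $\mathcal D$ have a narrow exit and a much wider entrance. At most one of them is the \emph{pacer} at any time, and the frame starts without one.
\begin{itemize}
\item If there is no pacer, $M\le2$, and some $h\in\mathcal D$ has $w_h\ge5$, then the least such $h$ becomes the pacer. It is dismissed when $M$ reaches $3$.
\item The priority vector is $\phi=c$ without a pacer, and $\phi=(1-8R_h)c+8R_he_h$ with pacer $h$, where $e_h$ is the $h$th unit vector.
\end{itemize}
Unused shares may be redistributed in any way that satisfies \eqref{eq_merge} and \eqref{eq_phi}. Since $M$ is Lipschitz, $\phi$ changes finitely often in a frame. The pacer slows the discharge enough to keep the link full, so that arriving platoons can be held upstream.

\begin{Theorem}
\label{thm_3}
For every $n$, every network, and all independent finite-state Markov-modulated inflows with $\bar a\in\frac1{25}\mathcal C$, the above policy is stabilizing.
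\end{Theorem}

The policy depends only on the capacities, the storage, and the observed $Q$ and $X$. By Theorem~\ref{thm_1}, no constant larger than $3/4$ is possible here. We do not claim that $1/25$ is optimal.

\subsection{Proof of Theorem~\ref{thm_3}}

Fix a frame $[0,T]$ that has a long class, and use the above units. Classes with $c_k>0$ are backlogged throughout, and $r\ge\min\{1,1/M\}$. With a pacer, $M\le3$ and $\phi\ge\frac7{15}c$. Hence \eqref{eq_merge} and \eqref{eq_phi} give
\begin{align}
M\le15\ &\Longrightarrow\ f\ge c/15,\label{eq_serve}\\
\text{link full, }M>3\ &\Longrightarrow\ f=c/M,\quad\dot M\le-2/3,\label{eq_full}\\
\text{link not full, }M>0\ &\Longrightarrow\ \tfrac d{dt}|X|\ge1-|X|/M.\label{eq_fill}
\end{align}
It remains to bound the probability that $M>15$. Call a time \emph{free} if there is no pacer and $M\le2$. At a free time, $w_j<5$ for all $j\in\mathcal D$. Let $L=5/2$.

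\begin{Lemma}
\label{lmm_lock}
If $(y,t]$ contains no free time, then the link is full on $[y+L,t]$.
\end{Lemma}

\emph{Proof:}
Let $h$ be a pacer. Since $\dot w_h\ge-1$, we have $w_h>3\ge x_h$, and hence $Q_h>0$, during the first $9/5$ time units of its tenure. During that time,
\[
\dot x_h\ge8\min\{1,1/M\}-1\ge5/3.
\]
So the tenure lasts at most $9/5$, and this inequality holds throughout it. In particular, $\dot x_h\ge3$ while $M\le2$.

Let $v\in[y+1/2,t]$. If $M>2$ somewhere in $(v-1/2,v]$, then $M(v)\ge3/2$ by \eqref{eq_M}. Otherwise one class $h$ is the pacer throughout that interval, and $M(v)\ge x_h(v)\ge3/2$. By \eqref{eq_fill}, the link fills within a further time $\frac32\ln3<2$ after $y+1/2$, and then stays full.
\QED

Next we show that $M(t)>15$ implies an event that involves only the inflows. Define
\[
Z_k(t)=\sup_{0\le v\le t}\int_v^t(A_k/R_k-1),\qquad
\theta_k(t)=\sup\{v\le t:Z_k(v)\le15/2\}.
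\]
These depend on $A_k$ alone. Since $g_k\le R_k$, we have $Z_k\le w_k$. Let $t_0=L+\frac32\max_{|X|\le1}M(X)$.

\begin{Lemma}
\label{lmm_alone}
If $t_0+L\le t\le T$ and $M(t)>15$, then some $k\in\mathcal D$ satisfies
\[
Z_k(t)>\tfrac{15}2,\qquad\theta_k(t)\ge t-t_0,\qquad
Z_j\big(\theta_k(t)-L\big)\le\tfrac{15}2\quad\text{for all }j\in\mathcal D\setminus\{k\}.
\]
\end{Lemma}

In words, a severe blockage must be started by one class at a time when the others are quiet.

\emph{Proof:}
There is a free time in $(t-t_0,t]$, since otherwise Lemma~\ref{lmm_lock} and \eqref{eq_full} would give $M(t)\le3$. Let $y$ be the supremum of the free times up to $t$. By continuity, $M(y)\le2$ and $w_j(y)\le5$ for all $j\in\mathcal D$. A long class in $\mathcal D$ would have $w_j>F_jT/R_j\ge8T>5$. Hence $c_j=0$ for all $j\in\mathcal D$.

Every class $j\notin\mathcal D$ has $x_j\le15$ on $[y,t]$. This is clear if $R_j>1/15$. Otherwise $F_j<8R_j$. Consider an excursion of $x_j$ above $3$, which must start after $y$. By \eqref{eq_fill}, the link is full from $3/2$ time units after its start until its end. From then on $x_j$ decreases, by \eqref{eq_full}. So $x_j\le3+8\cdot\frac32=15$. Since also $|X|/F_0\le1$, any value $M>15$ on $[y,t]$ is attained by a class in $\mathcal D$.

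Put $t'=\min\{t,y+L\}$. If $t'<t$, the link is full on $[t',t]$, and \eqref{eq_full} shows that $M>15$ there. On this interval the classes in $\mathcal D$ have $f_j=0$, so $\dot M=-1$. In all cases, some $k\in\mathcal D$ has $x_k(t')=M(t')>15+(t-t')$. Therefore
\[
\int_y^{t'}A_k/R_k\ge w_k(t')-w_k(y)>10+(t-t').
\]
For $v\in[t',t]$, this gives $Z_k(v)>10+(t-t')-(v-y)\ge10-L=15/2$. As $Z_k(y)\le5$, we obtain $\theta_k(t)\in[y,y+L]$.

Finally, let $j\in\mathcal D$. We have $Z_j(y)\le5$, and $Z_j$ decreases at rate at most $1$. So $Z_j\le15/2$ on $[y-L,y]$, an interval that contains $\theta_k(t)-L$.
\QED

\emph{Proof of Theorem~\ref{thm_3}:}
Each $Z_k$ is a unit-rate Markov-modulated fluid queue with load $\bar a_k/R_k\le1/25$. It is regenerative, with spread-out cycle lengths of finite mean, so its law converges in total variation \cite[Ch.~VI]{asmussen}. Thus $\Prob(Z_k(t)>15/2)$ tends to a limit $p_k$, which is at most the load.

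Given the past at the start of the frame, the inflows are independent. Condition on $A_k$ in the $k$th event of Lemma~\ref{lmm_alone}, and put $\sigma=\sum_{k\in\mathcal D}p_k$. As $t\to\infty$ with $t\le T$, we obtain
\[
\Prob\big(M(t)>15\big)\le\sum_{k\in\mathcal D}p_k\prod_{j\in\mathcal D\setminus\{k\}}(1-p_j)+o(1)
\le\frac{25}{24}\,\sigma e^{-\sigma}+o(1)\le\frac{25}{24e}+o(1).
\]
The error term depends only on $c$ and the initial states of the chains, and these range over finite sets. Since $25/(24e)<0.385$, \eqref{eq_serve} yields
\[
\E\int_0^Tf_k\ge\frac{0.615}{15}\,c_kT-O(1)=0.041\,c_kT-O(1).
\]
This inequality also holds in the original units.

Let $\Psi(q)=\max_{c'\in\mathcal C}\sum_kq_kc_k'$. The chosen vertex satisfies $\sum_kq_kc_k\ge\Psi(q)-o(|q|)$. Moreover, $\sum_kq_k\bar a_k\le0.04\,\Psi(q)$, and $\Psi(q)$ is at least a positive constant times $|q|$. Hence Lemma~\ref{lmm_drift} applies.
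\QED

\section{Numerical example}
\label{sec_example}

We now evaluate the bounds in three cases. The figures come from the formulas above and not from simulation.

First, the highway example of \cite{jw} has $\bar a_k=1200$, $F_k=1500$ and $R_k=1400$ veh/hr for $k=1,2$. Here $u_k=6/7$ and $1-u_k(1-u_k)=43/49$. By Theorem~\ref{thm_1}, equal priorities are stabilizing once $F_0\ge2735$ veh/hr, whatever the storage and the platoon lengths.

Second, take the network \eqref{eq_example} with $\rho=1/2$ and $\delta=10^{-4}$. The right side of \eqref{eq_upper} is below $0.758$. A static priority stabilizes every $\bar a_1<0.75$, and no policy stabilizes $\bar a_1=0.76$. The nominal condition would allow every $\bar a_1<1$. This example has very unequal exit capacities, and we do not claim that typical roads lose as much.

Third, take $m=402$, $N=1000$, $\alpha=\rho=0.01$ and $u=0.0101$ in Theorem~\ref{thm_2}. Every route is used at one percent of its capacity. For each static policy, raising one suitable demand by one percent of its own value gives an unstable network. The policy of Theorem~\ref{thm_3} keeps the same network stable for all utilizations up to four percent.

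\section{Concluding remarks}
\label{sec_conclusion}

We studied how much throughput merge priorities can secure when independent flows share a link with finite storage and proportional discharge. For two on-off flows, spillback from the diverge costs exactly one quarter of the nominal capacity in the worst case, and feedback does not improve this guarantee. For many flows, a fixed rule guarantees only a vanishing fraction, while feedback guarantees a constant.

Three questions remain open. First, the best feedback constant valid for all $n$ lies between $1/25$ and $3/4$. Second, the static guarantee lies between $1/n$ and $(2\ln n)/n$ for $n\ge250$. Third, Theorem~\ref{thm_2} concerns one rule that must serve a range of demands. It does not decide whether static weights tuned to the exact inflow statistics can always attain a constant fraction of capacity.

\end{document}
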